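# Policy Iteration and Value Iteration for Linear Equations with Min and Max Operators: Spectral Bounds Without Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit linear equations with min and max operators (LEMMs). Chatterjee, Luo, Saona and Svoboda [3] bound the running times of Policy Iteration (PI) and Value Iteration (VI) in terms of a spectral gap $1-\gamma$. In particular, PI solves a simple stochastic game with $m$ actions in $O\big(\frac{m}{1-\gamma}\log\frac1{1-\gamma}\big)$ iterations. Their proof, like an earlier one by Akian and Gaubert [1], first builds a weighted norm in which the game contracts, and then runs the analysis of discounted games.

We give a direct proof. We take a coordinatewise maximum of rescaled errors of the algorithm and apply the Collatz–Wielandt inequality to this single vector. The coordinate it returns carries an action that PI abandons forever. The same vector, with a pigeonhole argument, gives the VI bound for games without determinant estimates. We also prove the full convergence theorem of [3] for absolutely halting LEMMs.

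**Keywords:** Policy Iteration, Value Iteration, Spectral Radius, Stochastic Games

## 1 Introduction

**Optimization problem.** An LEMM is a system $\mathbf x=F\mathbf x$ in $\mathbb R^n$, where

$$
(F\mathbf x)_i=\begin{cases}\min_{l\in\mathcal N(i)}x_l, & i\in S_{\min},\\ \max_{l\in\mathcal N(i)}x_l, & i\in S_{\max},\\ \mathbf q_i^\top\mathbf x+b_i, & i\in S_{\rm aff}.\end{cases}\tag{1}
$$

The three index sets partition $[n]$, and each $\mathcal N(i)\subseteq[n]$ is nonempty. Fixing one neighbor for each min and max variable gives a linear system $\mathbf x=\mathbf Q\mathbf x+\mathbf b$. Let $\gamma$ be the largest spectral radius of the entrywise absolute values $|\mathbf Q|$. The LEMM is *absolutely halting* if $\gamma<1$. Simple stochastic games (SSGs) are the best-known example.

**Policy Iteration and Value Iteration.** The spectral analysis in [3] has three parts.

- On absolutely halting LEMMs, VI converges at every rate above $\gamma$, whereas PI can cycle (Theorem 2).
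- On SSGs with denominators at most $D$, VI needs $O\big(\frac n{1-\gamma}\log(2D)\big)$ iterations (Corollary 3).
- On SSGs, PI needs $O\big(\frac m{1-\gamma}\log\frac1{1-\gamma}\big)$ iterations (Theorem 4).

The last statement is our main target. We prove all three, under the same numbers.

**Related work on the runtime of PI.** The method of eliminating actions one at a time is due to Ye [11], and Hansen, Miltersen and Zwick [7] extended it to discounted games. Scherrer [9], for one player, and Akian and Gaubert [1], for two, removed a factor $\log n$. The short proofs in the discounted case, including the recent one in [13], combine a contraction with a two-sided comparison between the error and the residuals of actions.

The closest earlier work is [1], whose Corollary 10 already gives the PI bound in terms of the spectral radius. Its proof rescales the game into a contracting one by nonlinear Perron–Frobenius theory.

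**Related work on weights and spectral radius.** Rescaling a transient model goes back to Hoffman and Veinott [10]. Blondel and Nesterov [2] show that $\gamma$ is the asymptotic growth rate of products of nonnegative matrices whose rows are chosen independently. For a single matrix, bounds on powers in terms of the eigenvalues are classical [12]. Both [1] and [3] reach their bounds through a weighted norm, which suggests a question:

- *Can the spectral bounds be read directly from the errors of the algorithms?*

**Our contributions.**

1. We prove the PI bound, with the constant of [1], from two lemmas of a few lines each (Theorem 4). The proof uses no norm, rescaling of the game, residual or limit in a parameter. It can be read immediately after Section 3.
2. The same lemmas give an explicit unweighted bound for VI (Theorem 1). For SSGs the error after $t$ steps is at most $2^n\big(\frac{1+\gamma}2\big)^t$, whatever the denominators (Corollary 3).
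3. We give a short, self-contained proof of the weighted statement for absolutely halting LEMMs (Theorem 2).

## 2 Preliminaries

**Notations.** Inequalities, maxima and absolute values of vectors are coordinatewise. Logarithms are natural, and inside $O(\cdot)$ they are read as at least $1$.

Let $\mathcal Q$ be the finite set of matrices whose $i$th row is $\mathbf q_i^\top$ for $i\in S_{\rm aff}$, and is a unit row with its $1$ in a column of $\mathcal N(i)$ otherwise. Put

$$
\gamma=\max_{\mathbf Q\in\mathcal Q}\varrho(|\mathbf Q|),\qquad m=\sum_{i\in S_{\min}\cup S_{\max}}|\mathcal N(i)|,
$$

where $\varrho$ is the spectral radius. For rational data, let $D$ be the largest, over $i\in S_{\rm aff}$, of the least common denominator of $(\mathbf q_i,b_i)$. As in [3], set $\varepsilon^*=2^{-(n+1)}D^{-n}$. A vector is *$\varepsilon^*$-accurate* if it lies within $\varepsilon^*$ of a solution in $\|\cdot\|_\infty$.

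### 2.1 Restrictive conditions

We keep the labels of [3].

- **C1 (halting):** $\mathbf Q^k\to0$ for every $\mathbf Q$ in the convex hull of $\mathcal Q$.
- **C1+ (absolutely halting):** $\gamma<1$.
- **C2:** $\mathbf q_i\ge0$ and $b_i\ge0$ for $i\in S_{\rm aff}$.
- **C3** (used only with C2): $\mathbf q_i^\top\mathbf 1+b_i\le1$ for $i\in S_{\rm aff}$.

An SSG is an LEMM under {C1, C2, C3}. It satisfies C1+, because $|\mathbf Q|=\mathbf Q$.

### 2.2 Classic algorithms

**Policy Iteration.** A max policy $\sigma$ picks $\sigma(i)\in\mathcal N(i)$ for each $i\in S_{\max}$. Let $F_\sigma$ be $F$ with each maximum replaced by $x_{\sigma(i)}$. From any $\sigma_0$, the algorithm PImax computes values and policies satisfying

$$
\mathbf x^{(t)}=F_{\sigma_t}\mathbf x^{(t)},\qquad F_{\sigma_{t+1}}\mathbf x^{(t)}=F\mathbf x^{(t)}.\tag{2}
$$

Ties are broken arbitrarily. PImin does the same with min policies. Negating $\mathbf x$ and $\mathbf b$ exchanges min with max and preserves $\mathcal Q$, so it suffices to study PImax.

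**Value Iteration.** From any $\mathbf x^{(0)}$, VI computes $\mathbf x^{(t+1)}=F\mathbf x^{(t)}$.

## 3 Two Lemmas on the Spectral Radius

Define $M:\mathbb R^n\to\mathbb R^n$ by

$$
(M\mathbf u)_i=\begin{cases}\max_{l\in\mathcal N(i)}u_l,& i\in S_{\min}\cup S_{\max},\\ |\mathbf q_i|^\top\mathbf u,& i\in S_{\rm aff}.\end{cases}
$$

This map is monotone and positively homogeneous. For each $\mathbf u$ we have $M\mathbf u\ge|\mathbf Q|\mathbf u$ for all $\mathbf Q\in\mathcal Q$, with equality for some $\mathbf Q$.

A difference of two minima, or of two maxima, is at most the largest difference of corresponding terms. Hence

$$
|F\mathbf x-F\mathbf y|\le M|\mathbf x-\mathbf y|.\tag{3}
$$

For the same reason, if all $\mathbf q_i\ge0$, then

$$
G\mathbf x-G\mathbf y\le M(\mathbf x-\mathbf y)\qquad\text{for }G=F\text{ and for every }G=F_\sigma.\tag{4}
$$

The first lemma is the elementary half of the Collatz–Wielandt formula [4].

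**Lemma 1.** *If $\mathbf u$ has a positive coordinate, then there is an $i$ with $u_i>0$ and $(M\mathbf u)_i\le\gamma u_i$. In particular, under C1+, $\mathbf u\le M\mathbf u$ implies $\mathbf u\le0$.*

*Proof.* Replacing $\mathbf u$ by $\max(\mathbf u,0)$ can only increase $M\mathbf u$, so assume $\mathbf u\ge0$. If no such $i$ exists, then $|\mathbf Q|\mathbf u=M\mathbf u\ge\mu\mathbf u$ for some $\mathbf Q\in\mathcal Q$ and $\mu>\gamma$. Thus $\mathbf u\le(|\mathbf Q|/\mu)^k\mathbf u\to0$, a contradiction. ∎

By (3) and Lemma 1 with $\mathbf u=|\mathbf x-\mathbf y|$, an LEMM under C1+ has at most one solution.

The second lemma supplies the vector to which we apply the first.

**Lemma 2 (Envelope).** *Let $\lambda>0$, and suppose $\mathbf e^{(t+1)}\le M\mathbf e^{(t)}$ for $0\le t<K$. Define the envelope*

$$
\mathbf u=\max_{0\le t\le K}\lambda^{-t}\mathbf e^{(t)}.
$$

*Then every $i$ satisfies $u_i=e^{(0)}_i$ or $\lambda u_i\le(M\mathbf u)_i$.*

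*Proof.* If the maximum at $i$ is attained by some $t\ge1$, then $\lambda u_i\le\big(M(\lambda^{-(t-1)}\mathbf e^{(t-1)})\big)_i\le(M\mathbf u)_i$. ∎

The factors $\lambda^{-t}$ are familiar from the norms of Rota and Strang [8]. Here the maximum is coordinatewise and runs over a finite part of one trajectory.

## 4 Algorithms for LEMM Subclasses

### 4.1 Absolutely halting LEMMs

We start with the failure of PI. The following system is the cyclic example of Griewank, Bernt, Radons and Streubel for the generalized Newton method [6, Proposition 7.7], written as an LEMM. By symmetry, only one step has to be checked.

**Example 1 (PI cycles).** With indices modulo $3$, consider

$$
x_i=\max\{y_i,z_i\},\qquad y_i=\tfrac13(1+2x_{i-1}),\qquad z_i=-\tfrac13(1+2x_{i-1}).
$$

Every row of every $|\mathbf Q|^2$ sums to $2/3$, so C1+ holds. The policy $(z_1,y_2,y_3)$ has the value

$$
\mathbf x=\tfrac1{35}(-19,-1,11),\qquad \mathbf y=-\mathbf z=\tfrac1{35}(19,-1,11).
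$$

The next policy is therefore $(y_1,z_2,y_3)$, a rotation of the first. So PImax has period three. It never reaches a solution, since a solution has $x_i=|y_i|\ge0$. Negation gives an example for PImin.

For VI, the envelope yields an explicit rate.

**Theorem 1 (Unweighted rate of VI).** *Assume C1+. Let $R\ge1$ bound the row sums of all $|\mathbf Q|$, let $\gamma<\lambda<1$, and put $C=\frac{R-\gamma}{\lambda-\gamma}$. For all $\mathbf x,\mathbf y$ and $t\ge0$,*

$$
\|F^t\mathbf x-F^t\mathbf y\|_\infty\le C^n\lambda^t\,\|\mathbf x-\mathbf y\|_\infty .
$$

*Proof.* Assume $\delta=\|\mathbf x-\mathbf y\|_\infty>0$. By (3), Lemma 2 applies to $\mathbf e^{(s)}=|F^s\mathbf x-F^s\mathbf y|$ for $0\le s\le t$. It suffices to show that the envelope satisfies $\mathbf u\le C^n\delta\mathbf 1$.

Let $\delta\le c<\max_j u_j$. Lemma 1, applied to $\mathbf u-c\mathbf 1$, gives an $i$ with $u_i>c$ and $(M(\mathbf u-c\mathbf 1))_i\le\gamma(u_i-c)$. As $u_i>\delta\ge e_i^{(0)}$, Lemma 2 gives

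$$
\lambda u_i\le(M\mathbf u)_i\le (M(\mathbf u-c\mathbf 1))_i+Rc\le\gamma(u_i-c)+Rc .
$$

Thus $u_i\in(c,Cc]$. If $\max_ju_j>C^n\delta$, the choices $c=\delta,C\delta,\dots,C^n\delta$ would place coordinates of $\mathbf u\in\mathbb R^n$ in $n+1$ disjoint intervals. ∎

The convergence theorem of [3] is stated in a particular weighted norm. We prove it in that form too, although the weights are not used afterwards. For $\alpha\in(0,1)$, let $\gamma^{(\alpha)}=\gamma+\alpha(1-\gamma)$ and

$$
\mathbf v^{(\alpha)}=\inf\{\mathbf v\ge0:\ \gamma^{(\alpha)}\mathbf v\ge|\mathbf Q|\mathbf v+\mathbf 1\text{ for all }\mathbf Q\in\mathcal Q\},\qquad \|\mathbf x\|_\alpha=\max_i\frac{|x_i|}{v_i^{(\alpha)}}.\tag{5}
$$

**Theorem 2 (LEMMs under C1+).** *Assume C1+. The norms (5) are well defined, and the LEMM has a unique solution $\mathbf x^*$. Moreover:*

1. *PImax and PImin can fail to converge.*
2. *The iterates of VI, from any $\mathbf x^{(0)}$, have the following properties.*

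   *(a) For all $t\ge0$ and $\alpha\in(0,1)$, we have $\|\mathbf x^{(t+1)}-\mathbf x^*\|_\alpha\le\gamma^{(\alpha)}\|\mathbf x^{(t)}-\mathbf x^*\|_\alpha$.*

   *(b) For rational data, unless $\mathbf x^{(0)}$ is already $\varepsilon^*$-accurate, the first $\varepsilon^*$-accurate iterate has index*

$$
t<1+\inf_{\alpha\in(0,1)}\frac{n\log(2D)+\log\big(2\|\mathbf x^{(0)}-\mathbf x^*\|_\alpha\big)+\log\|\mathbf v^{(\alpha)}\|_\infty}{1-\gamma^{(\alpha)}}.
$$

*Proof.* Item 1 is Example 1. Fix $\alpha$ and write $\lambda=\gamma^{(\alpha)}$.

The weights come from one classical policy improvement step (compare [10]). Each inverse $(\lambda\mathbf I-|\mathbf Q|)^{-1}=\sum_{k\ge0}\lambda^{-k-1}|\mathbf Q|^k$ is nonnegative. So $\mathbf v_{\mathbf Q}=(\lambda\mathbf I-|\mathbf Q|)^{-1}\mathbf 1$ is a positive lower bound for the set in (5). Let $\mathbf v$ be a vector $\mathbf v_{\mathbf Q}$ of largest coordinate sum, and choose $\mathbf Q'$ with $|\mathbf Q'|\mathbf v=M\mathbf v$. Then $\lambda\mathbf v\le|\mathbf Q'|\mathbf v+\mathbf 1$, so $\mathbf v\le\mathbf v_{\mathbf Q'}$, and maximality forces equality. Hence $\lambda\mathbf v=M\mathbf v+\mathbf 1$, and $\mathbf v=\mathbf v^{(\alpha)}$.

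If $|\mathbf x-\mathbf y|\le c\mathbf v$, then (3) gives $|F\mathbf x-F\mathbf y|\le cM\mathbf v\le c\lambda\mathbf v$. With Banach's fixed point theorem, this gives $\mathbf x^*$ and (a).

For (b), the number $\eta=\log(\|\mathbf x^{(t-1)}-\mathbf x^*\|_\infty/\varepsilon^*)$ is positive and independent of $\alpha$. By (a),

$$
\|\mathbf x^{(t-1)}-\mathbf x^*\|_\infty\le\lambda^{t-1}\|\mathbf v\|_\infty\|\mathbf x^{(0)}-\mathbf x^*\|_\alpha .
$$

Take logarithms and use $\log\lambda\le\lambda-1$. This shows that the fraction in (b) is at least $t-1+\eta$ for every $\alpha$. ∎

### 4.2 Stochastic games

**Corollary 3 (VI for SSGs).** *For an SSG and any $\mathbf x^{(0)}\in[0,1]^n$,*

$$
\|\mathbf x^{(t)}-\mathbf x^*\|_\infty\le2^n\Big(\frac{1+\gamma}2\Big)^t .
$$

*For rational data, VI is therefore $\varepsilon^*$-accurate after $O\big(\frac n{1-\gamma}\log(2D)\big)$ iterations. This takes polynomial time when $\gamma$ is bounded away from $1$.*

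*Proof.* The map $F$ preserves $[0,1]^n$, so $\mathbf x^*\in[0,1]^n$. Apply Theorem 1 with $R=1$ and $\lambda=\frac{1+\gamma}2$, so that $C=2$. The error is at most $\varepsilon^*$ once $t\ge\frac2{1-\gamma}\log\big(2(4D)^n\big)$. From a rational starting point, each step multiplies a common denominator by at most $D^n$, so bit lengths remain polynomial. ∎

We now come to the main theorem. Its proof uses only (4) and Lemmas 1 and 2.

**Theorem 4 (PI for SSGs).** *Consider an LEMM under C1+ with all $\mathbf q_i\ge0$, for instance an SSG. Let $K$ be the least positive integer with $\gamma^K+\gamma<1$, and let $L=\sum_{i\in S_{\max}}(|\mathcal N(i)|-1)$. From any initial policy, the iterate $\mathbf x^{(LK)}$ of PImax is the solution, and*

$$
LK\le m\Big(1+\frac1{1-\gamma}\log\frac1{1-\gamma}\Big).
$$

*The same holds for PImin with $S_{\min}$ in place of $S_{\max}$. Both algorithms run in strongly polynomial time when $\gamma$ is bounded away from $1$.*

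*Proof.* **Step 1: the values increase.** By (2), the inequality $F_{\sigma_t}\le F$, and (4),

$$
\mathbf x^{(t)}-\mathbf x^{(t+1)}\le F\mathbf x^{(t)}-\mathbf x^{(t+1)}=F_{\sigma_{t+1}}\mathbf x^{(t)}-F_{\sigma_{t+1}}\mathbf x^{(t+1)}\le M(\mathbf x^{(t)}-\mathbf x^{(t+1)}).
$$

By Lemma 1 the left side is nonpositive, and then so is the right side. Thus $\mathbf x^{(t)}\le F\mathbf x^{(t)}\le\mathbf x^{(t+1)}$. There are finitely many policies, so the values are eventually constant, and their final value is the solution $\mathbf x^*$. The errors $\mathbf e^{(t)}=\mathbf x^*-\mathbf x^{(t)}$ satisfy

$$
0\le\mathbf e^{(t+1)}\le F\mathbf x^*-F\mathbf x^{(t)}\le M\mathbf e^{(t)} .
$$

**Step 2: if $\mathbf x^{(0)}\ne\mathbf x^*$, some choice of $\sigma_0$ is never used from time $K$ on.** Choose $\lambda\in(\gamma,1)$ with $\lambda^K+\lambda=1$, and let $\mathbf u=\max_{0\le t\le K}\lambda^{-t}\mathbf e^{(t)}$. Lemma 1 gives an $i$ with $(M\mathbf u)_i<\lambda u_i$. By Lemma 2, $u_i=e_i^{(0)}$.

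Suppose that $F_{\sigma_t}$ and $F_{\sigma_0}$ have the same $i$th component for some $t\ge K$. Using $\mathbf x^{(K)}\le\mathbf x^{(t)}\le\mathbf x^*$, (4) and $\mathbf e^{(0)}\le\mathbf u$, we get

$$
u_i=\big(x_i^*-x_i^{(t)}\big)+\big(F_{\sigma_0}\mathbf x^{(t)}-F_{\sigma_0}\mathbf x^{(0)}\big)_i\le e_i^{(K)}+(M\mathbf e^{(0)})_i<\lambda^Ku_i+\lambda u_i=u_i .
$$

This is impossible. Hence $i\in S_{\max}$, and $\sigma_t(i)\ne\sigma_0(i)$ for all $t\ge K$.

**Step 3: counting.** If $\mathbf x^{(LK)}\ne\mathbf x^*$, apply Step 2 from each of the times $0,K,\dots,LK$. The choice found at time $jK$ is used at that time, and never from time $(j+1)K$ on. These $L+1$ choices are therefore distinct, and $\sigma_{(L+1)K}$ uses none of them. But a policy omits exactly $L$ choices. So $\mathbf x^{(LK)}=\mathbf x^*$. The estimate for $K$ follows from $\gamma^k\le\exp(-k(1-\gamma))$, and the statement for PImin follows by negation.

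**Cost of evaluating policies.** The system $\mathbf x=F_\sigma\mathbf x$ is a min-only LEMM whose matrices lie in $\mathcal Q$. Each of its min policies is evaluated by a nonsingular linear system. By Steps 1–3, PImin solves it with at most $mK+1$ such systems. In particular, the values in (2) exist.

Stopping once $F\mathbf x^{(t)}=\mathbf x^{(t)}$, the whole run solves at most $(mK+1)^2$ systems of the form $(\mathbf I-\mathbf Q)\mathbf x=\mathbf b$. Gaussian elimination solves a nonsingular rational system in strongly polynomial time [5]. ∎

**Corollary 5 (Discounted-sum games).** *For a turn-based stochastic game with $m$ actions and discount factor $\beta<1$, PI needs $O\big(\frac m{1-\beta}\log\frac1{1-\beta}\big)$ iterations.*

*Proof.* Use a min or max variable for each state. Use an affine variable for each action, with nonnegative coefficients summing to $\beta$. Every row of every $\mathbf Q^2$ then sums to $\beta$. So $\gamma=\sqrt\beta$ and $1-\gamma\ge(1-\beta)/2$. Apply Theorem 4. ∎

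**Remark 1.** Step 1 is standard, and Step 3 is the counting argument of [7, 11]. The bound $LK$ equals that of [1, Corollary 10]. The new part is Step 2, which replaces all of the following:

- the construction of a contracting scaling ([1, Theorem 7]; [3, Proposition 4 and Lemmas 2–3]);
- the invariance of PI under that scaling, and the passage to the limiting rate ([1, Proposition 6 and Corollary 9]);
- the two-sided comparison between errors and residuals ([9, Section 7]; [3, proof of Theorem 4]).

Similarly, the pigeonhole argument of Theorem 1 replaces the adjugate and determinant estimates in [3, Lemma 2(5)]. Those estimates leave a factor $D^n$ in the error bound. In Corollary 3, $D$ enters only through the target accuracy.

## 5 Discussions

A weighted norm certifies contraction at every coordinate and for every pair of vectors. Eliminating an action takes much less: one coordinate, along $K$ steps of one run. The envelope summarizes those steps, and the elementary Collatz–Wielandt inequality finds the coordinate.

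Our argument does not remove the factor $\log\frac1{1-\gamma}$ from Theorem 4, which comes from the requirement $\gamma^K+\gamma<1$. It also does not apply under C1 alone, where $\gamma$ can be at least $1$.
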